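\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thm-restate}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\val}{\operatorname{val}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\hi}{\operatorname{hi}}
\newcommand{\lo}{\operatorname{lo}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}^*}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Competitive Warm Starts for Maximum Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A network often has many maximum flows, and they are not equally good starting points for the next instance. For a sequence of capacity vectors on an $m$-edge graph, let $\OPT$ be the least total $\ell_1$ movement of a sequence of maximum flows chosen in hindsight. We give an online learner whose predictions let the warm-started Ford-Fulkerson algorithm of Polak and Zub solve all the instances exactly with $O(\log m)\cdot\OPT$ augmentations in expectation. The ratio is tight, and depends neither on the capacities nor on the length of the sequence. As a consequence, a maximum flow of known value, such as a bipartite perfect matching, can be maintained under $T$ updates in expected total time $O(T)+\widetilde O(m)(1+\OPT)$. For random instances with capacities up to $c_{\max}$, we show that $\Theta(c_{\max}m)$ samples are sufficient and necessary to match the guarantee of the best prediction under the best tie-breaking. Earlier analyses used $\widetilde O(c_{\max}^2m^3)$ samples and a fixed tie-breaking rule. Counting augmentations is essential: for the $\ell_1$ error itself the competitive ratio is $\Omega(m^{1/4}/\log m)$, and the error of the best prediction is NP-hard to approximate within $m^{1-\delta}$.
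\end{abstract}

\section{Introduction}

Maximum flow instances often come in long series over one graph, e.g., one instance for each frame of a video. Polak and Zub~\cite{PZ}, and independently Davies et al.~\cite{DMVW}, showed how to turn a predicted flow into a maximum flow with $O(\eta)$ augmentations, where $\eta$ is the $\ell_1$ distance from the prediction to the \emph{nearest} maximum flow. Their learning results, however, fix one maximum flow $f^*(c)$ for each capacity vector $c$, and look for a prediction close to these particular flows.

Every such choice can go wrong. Take an edge $(s,v)$ followed by three parallel edges from $v$ to $t$, all of capacity $C$. Let $c$ be the instance in which the first parallel edge is closed, i.e., has capacity zero. The flow $f^*(c)$ sends at least $C/2$ units through, say, the second edge. Let $c'$ close the second edge instead. On the sequence $c,c',c,c',\ldots$ the previous solution needs repair in every other round, forever. If $c$ and $c'$ are drawn with probabilities $2/3$ and $1/3$, the prediction closest on average to the chosen flows is $f^*(c)$, and it needs repair a third of the time. Yet the flow through the third edge is optimal for both instances.

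This suggests a question. Suppose that our instances admit a slowly changing sequence of maximum flows, which is hidden among exponentially many others and can be identified only in hindsight. Can an online algorithm get nearly the guarantee that it would have if it were told this sequence? We show that it can, and that the price is exactly a logarithmic factor.

\subsection{Our results}

Fix a directed graph $G=(V,E)$ with $m\ge2$ edges, a source $s$ and a sink $t$. Parallel edges are allowed, no node is isolated, and no edge enters $s$ or leaves $t$. As in~\cite{PZ}, a \emph{flow}, or a \emph{prediction}, is a vector $f\in\Z_{\ge0}^E$ that satisfies flow conservation and may exceed the capacities. Its value $\val(f)$ is the total flow leaving $s$. For capacities $c\in\Z_{\ge0}^E$, let $\F(c)$ be the set of maximum flows and $\nu(c)$ their value. We write $z^+=\max\{z,0\}$.

\begin{definition}
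The \emph{error} and the \emph{repair cost} of a prediction $f$ on an instance $c$ are
\begin{align*}
\eta(f,c)&=\min_{f^*\in\F(c)}\|f-f^*\|_1,\\
\lambda(f,c)&=\sum_{e\in E}\big(f(e)-c(e)\big)^++\big(\nu(c)-\val(f)\big)^+ .
\end{align*}
For instances $c_1,\ldots,c_T$ and a given initial flow $g_0$ (zero by default), let
\[
\OPT=\min\Big\{\sum_{i=1}^T\|g_i-g_{i-1}\|_1 \;\Big|\; g_i\in\F(c_i)\text{ for all }i\in[T]\Big\}.
\]
\end{definition}

The repair cost is the quantity that the proof of~\cite[Theorem~2]{PZ} actually uses. That algorithm first cancels at most $\sum_e(f(e)-c(e))^+$ unit paths and cycles, each lowering the flow value by at most one, and then needs at most $\lambda(f,c)$ augmenting paths. So it makes at most $2\lambda(f,c)$ augmentations in total, and runs in $O(m(1+\lambda(f,c)))$ time. For any $f^*\in\F(c)$, the two terms of $\lambda$ are at most $\sum_e(f(e)-f^*(e))^+$ and $\sum_e(f^*(e)-f(e))^+$, respectively. Hence
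\[
\lambda(f,c)\le\eta(f,c).
\]

An \emph{online learner} outputs a prediction $f_i$ knowing only $c_1,\ldots,c_{i-1}$. The sequence of instances does not depend on the learner's coins. The notation $\widetilde O$ hides factors polylogarithmic in $m$, $T$ and the largest number in the input. In Section~\ref{sec:online} we prove our main result.

\begin{restatable}{theorem}{thmonline}
\label{thm:online}
For every $\epsilon\in(0,1]$ there is a randomized online learner such that, for all instances $c_1,\ldots,c_T$ and all flows $g_1,\ldots,g_T$,
\[
\E\sum_{i=1}^T\lambda(f_i,c_i)\le(1+\epsilon)\sum_{i=1}^T\lambda(g_i,c_i)
+O\Big(\frac{\log(m/\epsilon)}{\epsilon}\Big)\sum_{i=1}^T\|g_i-g_{i-1}\|_1 .
\]
In particular, for $\epsilon=1$ the expected total repair cost is $O(\log m)\cdot\OPT$. This last bound can also be achieved with $f_i\in\F(c_{i-1})$ for all $i>1$. For fixed $\epsilon$, the learner keeps $O(m\log m)$ integers between rounds and takes $\widetilde O(m)$ expected time per round.
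\end{restatable}

Thus it is enough to start from a maximum flow of the previous instance, provided that ties are broken with the help of memory and randomness. The bound has no additive term.

The learner works before an instance arrives, and its time is not part of the repair cost. In Section~\ref{sec:dynamic} we show that it can be called rarely, which gives a bound on the total time, learning included.

\begin{restatable}{theorem}{thmdynamic}
\label{thm:dynamic}
There is a randomized online algorithm that holds a maximum flow for $c_i$ after reading $c_i$. In expectation, it replaces its flow $O(1+\OPT\log m)$ times and runs in total time
\[
O(mT)+\widetilde O(m)\cdot(1+\OPT).
\]
If each instance after the first is given as a list of changed capacities, and the values $\nu(c_i)$ are given too, then the term $O(mT)$ becomes linear in the size of the input.
\end{restatable}

For example, consider a bipartite graph that undergoes $T$ insertions and deletions of edges from a fixed set of $m$ edges, and always has a perfect matching. We maintain one in expected total time $O(T)+\widetilde O(m)(1+\OPT)$.

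Next, in Section~\ref{sec:sample}, we return to the distributional setting of~\cite{PZ}.

\begin{restatable}{theorem}{thmsample}
\label{thm:sample}
Let $\mathcal D$ be a distribution over instances with capacities at most a given $c_{\max}\ge1$, and let $\epsilon\in(0,1]$. From $k=O(c_{\max}m/\epsilon+\log(m/\epsilon)/\epsilon^2)$ independent samples one can compute a prediction $\hat f$ with
\[
\E\,\lambda(\hat f,c)\le(1+\epsilon)\min_g\E\,\lambda(g,c)+1\le(1+\epsilon)\min_g\E\,\eta(g,c)+1 .
\]
The expectations are over $c\sim\mathcal D$, the samples and the learner's coins. On some graphs $\Omega(c_{\max}m)$ samples are necessary, even if $\min_g\E\,\eta(g,c)=0$.
\end{restatable}

For comparison, \cite[Theorem~4]{PZ} uses $\Theta(c_{\max}^2m^3\log(c_{\max}m))$ samples to get, with high probability, within an additive constant of the best expected distance to a fixed $f^*(c)$. For the running time bound a constant $\epsilon$ suffices. Taking $\epsilon=1/(c_{\max}m)$ instead gives an additive constant with $O(c_{\max}^2m^2\log(c_{\max}m))$ samples, because $\lambda(0,c)\le c_{\max}m$.

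Finally, Section~\ref{sec:lower} shows that the logarithm and the randomization are necessary, and that $\lambda$ cannot be replaced with $\eta$ on the left-hand sides of our bounds.

\begin{restatable}{theorem}{thmlower}
\label{thm:lower}
For each of (a) and (b) there are arbitrarily large graphs on which every online learner has a sequence of instances with $\OPT>0$ and the stated property.
\begin{enumerate}[label=(\alph*),nosep]
\item The expected number of rounds with $f_i\notin\F(c_i)$ is $\Omega(\log m)\cdot\OPT$, and $\Omega(m)\cdot\OPT$ if the learner is deterministic.
\item $\E\sum_i\eta(f_i,c_i)=\Omega(m^{1/4}/\log m)\cdot\OPT$.
\end{enumerate}
\end{restatable}

\begin{restatable}{theorem}{thmhard}
\label{thm:hard}
For every fixed $\delta\in(0,1)$, given $G$ and $c_1,c_2,c_3\in\{0,1\}^E$, it is NP-hard to approximate $\min_f\sum_{i=1}^3\eta(f,c_i)$ within a factor $m^{1-\delta}$.
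\end{restatable}

So we efficiently obtain the running time guarantee of a prediction whose error is hard even to approximate.

\subsection{Related work}

\paragraph{Maximum flow algorithms.}
Maximum flow and minimum cost flow can be solved in almost-linear time~\cite{CKLPPS}, and by a recent result of Wice~\cite{Wice} in $\widetilde O(m)$ expected time. Solving each instance from scratch thus takes $\widetilde O(mT)$ time. The second bound of Theorem~\ref{thm:dynamic} is polynomially better when each round changes few capacities and $\OPT\le T/m^{\Omega(1)}$.

\paragraph{Learning warm starts.}
This line of work began with Dinitz et al.~\cite{DILMV}. Davies, Vassilvitskii and Wang~\cite{DVW} analyse push-relabel under an error measure similar to $\lambda$, and rely on the $\ell_1$ results for learnability. Sakaue and Oki~\cite{SO} pointed out that the learning theorem of~\cite{PZ} does not cover the distance to the nearest optimum. They learn a fixed prediction close to the sets of optima for L- and L$^\natural$-convex minimization, under the $\ell_\infty$ distance. Khodak et al.~\cite{KBTV} bound the regret against a fixed prediction by a term that grows as $\sqrt T$. Blum and Srinivas~\cite{BS} compete with moving predictions, and note that against a single trajectory the previous solution is $2$-competitive. In their model each instance has one true solution. Our opening example shows that this matters.

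\paragraph{Competitive recourse.}
The closest work is that of Bhattacharya, Buchbinder, Levin and Saranurak~\cite{BBLS}, who use the same kind of benchmark. They chase packing-covering polytopes with $O(\epsilon^{-1}\log(m/\epsilon))$-competitive $\ell_1$ movement, but violate the packing constraints by a factor $1+\epsilon$. This yields, e.g., approximate matchings. Without the violation they prove a polynomial lower bound, based on~\cite{BKLLS}, and Theorem~\ref{thm:lower}(b) is an analogue for flows. We get exact solutions by paying for augmentations rather than for changed edges. Hardness results related to Theorem~\ref{thm:hard} are known for multistage perfect matching~\cite{GTW}.

\paragraph{Online learning.}
For one unit of flow on parallel edges our problem is that of tracking the best expert, and a bound like Theorem~\ref{thm:online} is classical~\cite{HW,BB}. Multiplicative updates extend to bounded combinatorial polytopes~\cite{KWK}. They need a minimum weight on every alternative, which is an obstacle when flow values have no fixed range or scale. We instead keep $O(\log m)$ quantiles per edge, and let a dual solution decide how far to extend them. Three ingredients are borrowed. The potential is a sum of quantile losses~\cite{KB}. Projecting an unconstrained learner, and feeding back a subgradient of the distance, is due to Cutkosky and Orabona~\cite{CO}. The truncation in Lemma~\ref{lem:second} is that of knapsack-cover inequalities~\cite{CFLP}.

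\section{Learning from a sequence of instances}
\label{sec:online}

\thmonline*

We derive the theorem from a game that does not mention flows. A \emph{box} is a product of nonempty closed intervals, possibly unbounded, and $\dist$ denotes the $\ell_1$ distance. In round $i$ the player is shown a nonempty closed convex set $K_i\subseteq\R^d$, where $d\ge2$, and picks $x_i\in K_i$. Then it is shown a box $R_i$ and pays $\dist(x_i,R_i)$.

\subsection{The strategy}

Let $\beta=1+1/\lceil3/\epsilon\rceil$, so that $\beta^2\le1+\epsilon$. Let $N$ be the least positive integer with $d\beta^{-N}/2\le1-1/\beta$. Then $N=O(\log(d/\epsilon)/\epsilon)$. Define
\[
p_j=\beta^{-j}/2\quad\text{and}\quad p_{-j}=1-p_j\qquad\text{for }0\le j\le N .
\]
The sequence $p_{-N},\ldots,p_N$ is decreasing, and
\begin{equation}
\label{eq:p}
dp_N\le1-1/\beta,\qquad\beta p_{-N}\ge1,\qquad p_j\le\beta p_{j+1}\quad(-N\le j<N).
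\end{equation}
The second inequality follows from the first. The third is an equality for $j\ge0$, and for $j<0$ we have $p_j-p_{j+1}=(\beta-1)p_{-j}\le(\beta-1)p_{j+1}$.

For each coordinate $e$ the player keeps \emph{markers} $q^e_{-N}\le\cdots\le q^e_N$. We write $Q$ for the collection of all markers, and drop the superscript when the coordinate is clear. Informally, the player believes that the hidden point exceeds $q_j$ with probability $p_j$.

The markers define an interval. Let $J\in\{-N,\ldots,N\}$ be a random index with $\Pr[J>j]=\min\{1,\beta p_j\}$ for $-N\le j<N$, and set
\[
\hi(q)=\E\,q_J,\qquad\lo(q)=\E\,q_{-J}.
\]
The index $J$ only serves to describe these two weighted averages, and the strategy is deterministic. Let $a$ be the least index with $\beta p_a<1$. We have $-N<a\le0$, and
\begin{equation}
\label{eq:hi}
\hi(q)=q_a+\beta A(q),\qquad\text{where }A(q)=\sum_{j=a}^{N-1}p_j(q_{j+1}-q_j).
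\end{equation}
Everything below is symmetric under the \emph{reflection} that negates a coordinate and replaces its markers $q_j$ with $-q_{-j}$.

\begin{lemma}
\label{lem:order}
If markers $q,q'$ satisfy $q'_j\le q_{j+1}$ for all $j<N$, then $\lo(q')\le\hi(q)$. In particular, $\lo(q)\le\hi(q)$.
\end{lemma}

\begin{proof}
By~\eqref{eq:p}, both $J$ and $1-J$ take values in $\{-N+1,\ldots,N\}$. For $-N<j<N$,
\[
\Pr[1-J>j]=1-\Pr[J>-j]\le1-p_{-j}=p_j\le\Pr[J>j].
\]
So $J$ stochastically dominates $1-J$, and $\E\,q'_{-J}\le\E\,q_{1-J}\le\E\,q_J$.
\end{proof}

A round with convex set $K$ and box $R$ has three steps. Within a step, all markers move simultaneously.

\paragraph{First step: prediction.}
Let $B=\prod_e[\lo(q^e),\hi(q^e)]$. Play a point $x\in K$ that minimizes $\dist(x,B)$. By the optimality condition for convex minimization, the function $\dist(\cdot,B)$ has a subgradient $y\in[-1,1]^d$ at $x$ such that
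\begin{equation}
\label{eq:dual}
\langle y,u-x\rangle\ge0\qquad\text{for all }u\in K.
\end{equation}
Being a subgradient means that $y_e>0$ implies $x_e\ge\hi(q^e)$, that $x_e>\hi(q^e)$ implies $y_e=1$, and that the reflected statements hold.

\paragraph{Second step: learning from $K$.}
Let
\[
w=\sum_{e:\,y_e>0}y_e(x_e-q^e_a)+\sum_{e:\,y_e<0}|y_e|(q^e_{-a}-x_e).
\]
Every term is nonnegative by~\eqref{eq:hi}. In each coordinate with $y_e>0$, increase $q_j$ by $y_e(q_{j+1}-q_j)$ for $a\le j<N$, and increase $q_N$ by $w$. In each coordinate with $y_e<0$, do the reflected update with $|y_e|$ in place of $y_e$.

\paragraph{Third step: learning from $R$.}
In each coordinate, let $[\underline b,\overline b]$ be the side of $R$. Move each marker $q_j>\overline b$ to $\max\{\overline b,q_{j-1}\}$, and each marker $q_j<\underline b$ to $\min\{\underline b,q_{j+1}\}$. Here $q_{-N-1}=-\infty$ and $q_{N+1}=+\infty$.

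\medskip
Both updates keep the markers sorted.

\subsection{Analysis}

For $u\in\R^d$ define the nonnegative potential
\[
\Psi(Q,u)=\sum_e\sum_{j=-N}^N\Big(p_j(q^e_j-u_e)^++(1-p_j)(u_e-q^e_j)^+\Big).
\]
Since $\sum_jp_j=\sum_j(1-p_j)=N+\frac12$, the potential is $(N+1)$-Lipschitz in $u$ with respect to the $\ell_1$ norm. When a marker $q^e_j$ moves to the right across an interval $I$, the potential changes by
\begin{equation}
\label{eq:move}
p_j|I|-|I\cap(-\infty,u_e)|,
\end{equation}
where $|\cdot|$ denotes length. A move to the left changes it by the negative of this amount.

Let $Q$, $Q'$ and $Q''$ be the markers at the start of a round, after the second step, and after the third step. Let $B'$ be the box defined by $Q'$, and let $\Delta=\dist(x,B)$.

\begin{lemma}
\label{lem:second}
We have $\dist(x,B')\le\Delta$, and $\Psi(Q',u)\le\Psi(Q,u)-\Delta/\beta$ for every $u\in K$.
\end{lemma}

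\begin{proof}
After reflecting some coordinates we may assume that $y\ge0$. Coordinates with $y_e=0$ do not change, and contribute nothing to $\Delta$ or $w$.

Consider a coordinate with $y_e>0$. Its markers move to the right, so $\hi(q')\ge\hi(q)$. Lemma~\ref{lem:order} gives $\lo(q')\le\hi(q)\le x_e$. Hence the distance from $x_e$ to the interval does not grow, which proves the first claim.

By~\eqref{eq:move}, this coordinate changes the potential by $y_eA(q)+p_Nw-\gamma_e$, where
\begin{align*}
\gamma_e&=\sum_{j=a}^{N-1}\min\big\{y_e(q_{j+1}-q_j),(u_e-q_j)^+\big\}+\min\big\{w,(u_e-q_N)^+\big\}\\
&\ge y_e\sum_{j=a}^{N-1}\big((u_e-q_j)^+-(u_e-q_{j+1})^+\big)+\min\big\{w,y_e(u_e-q_N)^+\big\}\\
&\ge\min\big\{w,y_e(u_e-q_a)^+\big\}.
\end{align*}
The first inequality uses $y_e\le1$, and the second follows by telescoping. By~\eqref{eq:dual},
\[
\sum_ey_e(u_e-q^e_a)^+\ge\sum_ey_e(x_e-q^e_a)=w .
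\]
Nonnegative numbers with sum at least $w$ still have sum at least $w$ after each is truncated at $w$. Therefore $\sum_e\gamma_e\ge w$.

Let $S=\sum_ey_eA(q^e)$. The subgradient conditions give $\Delta=\sum_ey_e(x_e-\hi(q^e))$, so $w=\Delta+\beta S$ by~\eqref{eq:hi}. Using~\eqref{eq:p}, the total change of the potential is at most
\[
S+dp_Nw-w\le S-w/\beta=-\Delta/\beta.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:third}
For all $u\in\R^d$ and $z\in B'$,
\[
\Psi(Q'',u)\le\Psi(Q',u)+\dist(u,R)-\dist(z,R)/\beta^2 .
\]
\end{lemma}

\begin{proof}
Fix a coordinate $e$. Marker $j$ moves to the left across the possibly empty interval $I_j=(q'_{j-1},q'_j)\cap(\overline b,\infty)$. These intervals are disjoint. By~\eqref{eq:move}, the moves to the left change the potential by at most
\[
(u_e-\overline b)^+-\sum_jp_j|I_j| .
\]
By~\eqref{eq:p}, we have $\Pr[J\ge j]\le\beta p_{j-1}\le\beta^2p_j$ for $j>-N$, and $\Pr[J\ge-N]=1\le\beta^2p_{-N}$. Since $z_e\le\hi(q')=\E\,q'_J$,
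\[
(z_e-\overline b)^+\le\E\,(q'_J-\overline b)^+=\sum_j\Pr[J\ge j]\cdot|I_j|\le\beta^2\sum_jp_j|I_j| .
\]
So the moves to the left contribute at most $(u_e-\overline b)^+-(z_e-\overline b)^+/\beta^2$. By reflection, the moves to the right contribute at most $(\underline b-u_e)^+-(\underline b-z_e)^+/\beta^2$. Summing over the coordinates proves the lemma.
\end{proof}

\begin{lemma}
\label{lem:game}
For any initial markers $Q_0$, any $u_0\in\R^d$, and any $u_1\in K_1,\ldots,u_T\in K_T$,
\[
\sum_{i=1}^T\dist(x_i,R_i)\le\beta^2\Big(\Psi(Q_0,u_0)+\sum_{i=1}^T\dist(u_i,R_i)+(N+1)\sum_{i=1}^T\|u_i-u_{i-1}\|_1\Big).
\]
Moreover, during round $i$ the potential $\Psi(\cdot,u_i)$ never exceeds the expression in parentheses.
\end{lemma}

\begin{proof}
Consider one round, and let $z$ be a point of $B'$ nearest to $x$. Lemmas~\ref{lem:second} and~\ref{lem:third} give, for $u\in K$,
\[
\dist(x,R)\le\Delta+\dist(z,R)\le\beta^2\big(\Psi(Q,u)-\Psi(Q'',u)+\dist(u,R)\big).
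\]
Apply this in round $i$ with $u=u_i$, and sum over the rounds. Replacing $u_{i-1}$ with $u_i$ raises the potential by at most $(N+1)\|u_i-u_{i-1}\|_1$, and the final potential is nonnegative. The only other increase in round $i$ occurs in the third step and is at most $\dist(u_i,R_i)$, which gives the last claim.
\end{proof}

\subsection{Back to flows}

We use two known results.

\begin{theorem}[{Wice~\cite[Theorem~2.1]{Wice}}]
\label{thm:mcf}
In a directed multigraph with $n$ nodes, $m$ edges, and integral capacities, costs and demands of magnitude at most $W$, one can find an integral minimum cost flow and integral node prices certifying its optimality, or certify infeasibility, in $O((n+m)\log^{O(1)}(n+W))$ expected time.
\end{theorem}

\begin{theorem}[see Kang and Payor~\cite{KP}]
\label{thm:round}
Given a fractional circulation $x$ on $m$ edges, one can sample in $O(m\log m)$ time an integral circulation $X$ with $X_e\in\{\lfloor x_e\rfloor,\lceil x_e\rceil\}$ and $\E X_e=x_e$ for every edge $e$.
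\end{theorem}

If the finite endpoints of a box $R$ are integers, then the distance to each of its sides is linear between consecutive integers. Hence such a \emph{rounding} $X$ satisfies
\begin{equation}
\label{eq:round}
\E\dist(X,R)=\dist(x,R).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
Add an edge $e_0=(t,s)$ to $G$, and let $d=m+1$. Extend each flow $f$ to a circulation $\tilde f$ by $\tilde f(e_0)=\val(f)$. This is a bijection between flows and nonnegative integral circulations, and $\|\tilde f-\tilde g\|_1\le2\|f-g\|_1$. For an instance $c$, let
\[
R(c)=\prod_{e\in E}[0,c(e)]\times[\nu(c),\infty),
\]
where the last side corresponds to $e_0$. Then $\dist(\tilde f,R(c))=\lambda(f,c)$, and $\tilde f\in R(c)$ if and only if $f\in\F(c)$.

\paragraph{The learner.}
Play the game with $R_i=R(c_i)$, and with $K_i$ the set of all nonnegative fractional circulations. Start with all markers of coordinate $e$ at $\tilde g_0(e)$, so that $\Psi(Q_0,\tilde g_0)=0$. Let $\tilde f_i$ be a rounding of $x_i$. The first bound follows from~\eqref{eq:round} and Lemma~\ref{lem:game} with $u_i=\tilde g_i$. For a sequence $g_i$ attaining $\OPT$ we have $\lambda(g_i,c_i)=0$, which gives the second bound.

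To get $f_i\in\F(c_{i-1})$, for $i>1$ let $K_i$ consist only of the fractional circulations in $R(c_{i-1})$. Roundings stay in this set. Apply Lemma~\ref{lem:game} with $u_0=\tilde g_0$ and $u_i=\tilde g_{i-1}\in K_i$, where the $g_i$ attain $\OPT$. Since $\dist(u_i,R_i)=\lambda(g_{i-1},c_i)\le\|g_i-g_{i-1}\|_1$, the bound is again $O(\log m)\cdot\OPT$.

\paragraph{Running time analysis.}
In both variants $K=K_i$ is the set of circulations within given integral or infinite edge bounds. The first step minimizes over $K$ a separable convex function with slopes $-1,0,1$. As in~\cite[Chapter~14]{AMO}, this is a minimum cost flow problem with up to three parallel copies of each edge. An optimum is no farther from $B$ than any fixed point of $K$, so infinite bounds can be replaced with finite ones that it does not attain.

We claim that the markers remain integers. Take optimal integral node prices, and let $\tau_e$ be the price difference along $e$. Optimality means that $\tau_e$ is a subgradient at $x_e$ of the cost of $e$ restricted to its bounds. The subgradients of the unrestricted cost form an interval with endpoints in $\{-1,0,1\}$. Let $y_e\in\{-1,0,1\}$ be the point of this interval nearest to $\tau_e$. Then $y_e<\tau_e$ only if $x_e$ is at its upper bound, and $y_e>\tau_e$ only if it is at its lower bound. So $\langle y,u-x\rangle\ge\langle\tau,u-x\rangle=0$ for all $u\in K$, which is~\eqref{eq:dual}. Since $K$ is an integral polyhedron, $\langle y,x\rangle=\min_{u\in K}\langle y,u\rangle$ is an integer. Therefore $w$ is an integer, and both updates preserve integrality.

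Now fix $\epsilon$, and let $W\ge1$ bound the capacities and the entries of $g_0$. Take the points $u_i$ that come from a sequence attaining $\OPT$. Each marker of $e$ is within $\Psi(Q,u_i)/p_N$ of $u_i(e)$, so by Lemma~\ref{lem:game} its magnitude is polynomial in $m$, $T$ and $W$. The probabilities defining $J$ have a common denominator with $O(\log m)$ bits. After scaling by it, Theorem~\ref{thm:mcf} performs the first step in $\widetilde O(m)$ expected time. The same time suffices to find $\nu(c_i)$, to round, and to update the $O(m\log m)$ markers.
\end{proof}

\section{Maintaining a maximum flow}
\label{sec:dynamic}

\thmdynamic*

\begin{proof}
We group the instances into phases, and each phase is one round of the game. We use $\epsilon=1$, the same initial markers as before, and the set of all nonnegative fractional circulations as $K$.

\paragraph{The algorithm.}
At the start of a phase, obtain a point $x$ from the strategy. During the phase, maintain the intersection $R$ of the boxes $R(c_i)$ seen in it so far. This is again a box, since all sides indexed by $E$ contain zero and the last side is unbounded from above. After reading $c_i$ and updating $R$, there are two cases.
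\begin{itemize}[nosep]
\item If $\dist(x,R)\le1/2$, keep the current flow if it is maximum for $c_i$. Otherwise, draw independent roundings of $x$ until one of them is.
\item If $\dist(x,R)>1/2$, compute a maximum flow from scratch, show $R$ to the strategy, and end the phase.
\end{itemize}
The phases and their points do not depend on the roundings. We condition on all other coins, so that they are fixed.

\paragraph{Number of phases.}
Let $R_1,\ldots,R_P$ be the final boxes of the completed phases, and let $g_1,\ldots,g_T$ attain $\OPT$. Put $u_0=\tilde g_0$, and let $u_r$ be the circulation $\tilde g_i$ for the first instance $i$ of phase $r$. The distance from a number to a nonempty intersection of intervals is the largest of its distances to these intervals. As $\tilde g_i\in R(c_i)$, we get
\[
\dist(u_r,R_r)\le\sum_e\ \max_{i\text{ in phase }r}|u_r(e)-\tilde g_i(e)|,
\]
which is at most the $\ell_1$ movement of $\tilde g_i$ inside the phase. Thus both $\sum_r\dist(u_r,R_r)$ and $\sum_r\|u_r-u_{r-1}\|_1$ are at most $2\,\OPT$. The strategy pays more than $1/2$ per completed phase, so Lemma~\ref{lem:game} gives $P=O(\log m)\cdot\OPT$.

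\paragraph{Number of roundings.}
Consider the last moment of a phase at which $\dist(x,R)\le1/2$, and let $R^-$ be the box at that moment. (If there is no such moment, no rounding is drawn.) For a rounding $X$, the distance $\dist(X,R^-)$ is a nonnegative integer, and its mean is at most $1/2$ by~\eqref{eq:round}. So $X\in R^-$ with probability at least $1/2$. Such a rounding is a maximum flow for every instance of the phase that falls under the first case, and no further rounding is drawn after it in this phase. Hence a phase uses at most two roundings in expectation, and the expected number of replacements is at most $3P+2$.

\paragraph{Running time analysis.}
Each phase and each rounding costs $\widetilde O(m)$ expected time. For each instance, we test in $O(m)$ time whether the current flow is feasible and has no augmenting path. If so, its value is $\nu(c_i)$. If not, we compute $\nu(c_i)$ from scratch, and charge this to the replacement that follows.

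In the second input model we maintain $R$, the distance $\dist(x,R)$, and the number of edges on which the current flow exceeds the capacity. This takes $O(1)$ time per changed capacity or value, and $O(m)$ time per phase or replacement. The current flow is maximum exactly when that number is zero and its value equals the given $\nu(c_i)$.
\end{proof}

\section{Sample complexity}
\label{sec:sample}

\thmsample*

\begin{proof}
The upper bound is an online-to-batch conversion~\cite{CCG}, with the initial markers spread out to save a logarithmic factor.

\paragraph{Upper bound.}
Run the first learner of Theorem~\ref{thm:online}, with parameter $\epsilon/3$, on the samples $c_1,\ldots,c_k$. Output $\hat f=f_i$ for a uniformly random $i\in[k]$. Let $C_e=c_{\max}$ for $e\in E$, and $C_{e_0}=c_{\max}\deg(s)$. Start with $q^e_j=0$ for $j\le0$ and $q^e_j=C_e$ for $j>0$.

Fix a flow $g$, and let $\Lambda=\E\,\lambda(g,c)$. If $u_e\in[0,C_e]$, then coordinate $e$ contributes at most $C_e\sum_{j\ge0}p_j\le C_e/(\beta-1)$ to $\Psi(Q_0,u)$. Further, for every $c$ in the support of $\mathcal D$,
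\[
\sum_{e\in E\cup\{e_0\}}(\tilde g(e)-C_e)^+\le2\sum_{e\in E}(g(e)-c_{\max})^+\le2\lambda(g,c).
\]
By the Lipschitz property, $\Psi(Q_0,\tilde g)\le2c_{\max}m/(\beta-1)+2(N+1)\Lambda$. Take
\[
k\ge\max\big\{4c_{\max}m/(\beta-1),\ 6(N+1)/\epsilon\big\}.
\]
Each $f_i$ is independent of $c_i$. Therefore~\eqref{eq:round} and Lemma~\ref{lem:game}, with all $u_i$ equal to $\tilde g$, give
\begin{align*}
\E\,\lambda(\hat f,c)=\frac1k\,\E\sum_{i=1}^k\lambda(f_i,c_i)
&\le\Big(1+\frac\epsilon3\Big)\Big(\Lambda+\frac{\Psi(Q_0,\tilde g)}k\Big)\\
&\le\Big(1+\frac\epsilon3\Big)\Big(\Lambda+\frac{\epsilon\Lambda}3+\frac12\Big)\le(1+\epsilon)\Lambda+1 .
\end{align*}

\paragraph{Lower bound.}
Let $C=c_{\max}$ and $m=3n$, and consider a learner that uses $k\ge1$ samples. For each $r\in[n]$, take an edge $(s,v_r)$ of capacity $C$ and two parallel edges from $v_r$ to $t$. One of the two is \emph{safe} and always has capacity $C$. The other has capacity $0$ with probability $\pi=1/(2k)$, independently for each $r$, and $C$ otherwise. The flow of value $nC$ through the safe edges is always maximum.

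Choose the safe edges uniformly at random. Call $r$ \emph{unseen} if neither of its edges has capacity $0$ in any sample. This has probability at least $1/2$, and given the samples, the safe edge of an unseen $r$ is still uniform. Let $F_r=\hat f(s,v_r)$. The edges leaving $s$ and the value term contribute to $\lambda$ the amount
\[
\sum_r(F_r-C)^++\Big(nC-\sum_rF_r\Big)^+\ge\sum_r(C-F_r)^+ .
\]
The parallel edges of an unseen $r$ contribute at least $\pi F_r/2$ in expectation, and we have $(C-F_r)^++\pi F_r/2\ge\pi C/2$. So, for some choice of the safe edges, $\E\,\lambda(\hat f,c)\ge n\pi C/4=c_{\max}m/(24k)$. This exceeds $1$ unless $k\ge c_{\max}m/24$.
\end{proof}

\section{Lower bounds}
\label{sec:lower}

\thmlower*

\begin{proof}
The sequences consist of arbitrarily many phases, so the bounds also survive any additive term that depends only on the graph. Where we describe a random sequence, a fixed one is obtained by averaging.

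\paragraph{Part (a).}
We adapt the classical bounds for uniform metrical task systems~\cite{BLS}. Take an edge $(s,v)$ of capacity one, and $n=2^r$ parallel edges from $v$ to $t$, labelled with $r$-bit strings. Each of them is either open, with capacity one, or closed. In each phase some edge will stay open throughout, so $\OPT$ is at most $2$ per phase.

A phase has $r$ rounds and a uniformly random secret label. In its $i$-th round, the open edges are those that agree with the secret on the first $i$ bits. Given the past, each edge is closed with probability at least $1/2$. A maximum flow uses exactly one of the parallel edges, so the learner fails in at least $r/2$ rounds of the phase in expectation.

Against a deterministic learner, close in each round one parallel edge that its prediction uses, if there is any, and open the rest. The learner always fails, and in a phase of $n-1$ rounds some edge stays open.

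\paragraph{Part (b).}
The source has edges to two nodes $\alpha$ and $\alpha'$. For each $r\in[n]$ there are nodes $(r,+)$, $(r,-)$ and $v_r$. Both $(r,+)$ and $(r,-)$ have incoming edges from $\alpha$ and $\alpha'$, and a private path of $n$ edges to $v_r$. Finally, there is an edge $(v_r,t)$. Thus $m=\Theta(n^2)$.

An instance is specified by $h\in\{+,-\}^n$ and $\rho\in\{0,\ldots,n\}$. The edges $(s,\alpha)$ and $(s,\alpha')$ have capacities $\rho$ and $n-\rho$. The edges from $\alpha$ to $(r,-h_r)$ and from $\alpha'$ to $(r,h_r)$ are closed, and all remaining edges have capacity one. Maximum flows correspond to the vectors $\tau\in\{+,-\}^n$ that agree with $h$ in exactly $\rho$ positions, where $\tau_r$ says which path to $v_r$ is used.

A phase has $\lfloor n/(4\log_2(n+1))\rfloor$ rounds and a uniformly random secret $\sigma\in\{+,-\}^n$. In each round $h$ is a fresh uniform vector, and $\rho$ is its number of agreements with $\sigma$. The maximum flows corresponding to $\sigma$ move by at most $4n$ between rounds of a phase, and by $O(n^2)$ when a phase starts. So $\OPT$ is $O(n^2)$ per phase.

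Consider one round with prediction $f$. Let $\hat\sigma_r=+$ if $f$ is positive on the path from $(r,+)$, and $\hat\sigma_r=-$ otherwise. Fix the learner's coins, the earlier phases, and the earlier vectors $h$ of this phase. Then $\sigma$ is still uniform, while $\hat\sigma$ is determined by the earlier numbers $\rho$ and so has at most $2^{n/4}$ possible values. A Hamming ball of radius $n/10$ has at most $2^{n/2}$ points. Hence, with probability at least $1-2^{-n/4}$, the vectors $\sigma$ and $\hat\sigma$ differ in at least $n/10$ positions.

Given such $\sigma$ and $\hat\sigma$, let $Z$ be the difference between their numbers of agreements with the current $h$. It is a sum of at least $n/10$ independent uniform signs, so $\E|Z|=\Omega(\sqrt n)$. The vector $\tau$ of any maximum flow differs from $\hat\sigma$ in at least $|Z|$ positions, and each such position contributes at least $n$ to the distance from $f$. The expected error is therefore $\Omega(n^{3/2})$ per round and $\Omega(n^{5/2}/\log n)$ per phase.
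\end{proof}

An algorithm that maintains an exact maximum flow can use its current flow as the next prediction. So part~(a) shows that the number of replacements in Theorem~\ref{thm:dynamic} is optimal, and part~(b) rules out polylogarithmically competitive $\ell_1$ recourse.

\thmhard*

\begin{proof}
We reduce from three-dimensional matching. We are given three classes of $n$ elements each and $M$ triples, where every element lies in some triple, so $M\ge n$. Add an edge from $s$ to each element, an edge from each element to each triple containing it, and a private path of $L$ edges from each triple to $t$. In $c_i$, the edges from $s$ to elements outside class $i$ are closed, and all other edges have capacity one. A maximum flow for $c_i$ uses the paths of $n$ triples that cover class $i$.

If there is a perfect matching, the three maximum flows that use its triples are at pairwise distance $4n$, so the minimum is at most $8n$. Conversely, suppose that $\sum_i\eta(f,c_i)<L$. Flows are integral and constant along each path, so the three nearest maximum flows agree with $f$ on all the paths. Then the same $n$ triples cover all three classes, and they form a perfect matching.

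We have $m\le7ML$. For $L=(8M)^{\lceil3/\delta\rceil}$ we get $m^{1-\delta}\le7ML/(8M)^3<L/(8n)$, so an $m^{1-\delta}$-approximation distinguishes the two cases.
\end{proof}

\section{Limitations and open problems}

\paragraph{Cost of learning.}
Our learner calls a minimum cost flow algorithm. Theorem~\ref{thm:dynamic} makes these calls rare, but it inherits their polylogarithmic factors. We do not know whether augmenting paths alone can achieve total time $O(m(T+\OPT\log m))$.

\paragraph{Unknown flow values.}
The second bound of Theorem~\ref{thm:dynamic} needs the values $\nu(c_i)$. Without them, one must detect the first moment at which $t$ becomes reachable from $s$, while $\OPT$ is zero until then. This task encodes triangle detection~\cite{AV}. A benchmark that also charges for the movement of a minimum cut might avoid this obstacle, but our argument does not extend to it.

\end{document}
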